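# Sparsity and Alignment Are Necessary: A Converse to Oracle Inequalities for Convex Least Squares in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal H$ be a dictionary of uniformly bounded functions, and suppose that a mixture $f_*$ of its elements is observed in Gaussian noise of level $n^{-1/2}$. Koltchinskii and Minsker bounded the error of entropy penalized risk minimization in terms of an approximating subspace and an alignment coefficient. We prove a converse to bounds of this type.

Let $\mathcal R$ be the expected amount by which the least squares solution improves on the target in the penalized criterion. For every convex penalty and every target in the model, there are a nonrandom subspace and a nonrandom dual vector that certify a bound of order $(\mathcal R+1/n)\log(2+n\mathcal R)$, once the penalty is multiplied by a constant times the square root of this logarithm. The constants are absolute, and the logarithm is optimal up to an iterated logarithm. In infinite dimensions we assume sample continuity of the noise.

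For least squares over the convex hull of a VC-type dictionary, $\mathcal R+1/n$ agrees up to a logarithmic factor with
$$\frac1n+\sup_{\Lambda}\Big\{\inf_L\Big[\frac{\dim L}{n}+\frac1{\sqrt n}\int \operatorname{dist}(h,L)\,\Lambda(dh)\Big]-\|f_\Lambda-f_*\|^2\Big\},$$
where $\Lambda$ ranges over mixing measures and $L$ over subspaces. Up to logarithms, the same formula gives the generalization gap in Gaussian regression with random design, and it bounds the excess risk for every loss of quadratic type.

## 1 Introduction

Fast rates for convex estimators are usually proved by choosing two objects. A subspace of small dimension absorbs part of the noise, and a dual vector, together with the penalty, dominates the rest. The size of the dual vector appears in the literature as a compatibility factor, an effective sparsity or an alignment coefficient. This paper shows that, in Gaussian noise, such a pair exists whenever the error is small.

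Let $\Pi$ be a probability measure on a measurable space $S$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\Pi)$. A dictionary $\mathcal H$ is a measurable family of functions $h:S\to[-1,1]$, equipped with a finite measure $\mu$. For a probability measure $\Lambda$ on $\mathcal H$, let $f_\Lambda:=\int h\,\Lambda(dh)$. We write $f_\lambda$ when $\Lambda$ has density $\lambda$. Koltchinskii and Minsker [KM10] studied the estimator
$$\hat\lambda_\varepsilon:=\operatorname{argmin}_\lambda\Big[P_n(\ell\bullet f_\lambda)+\varepsilon\int\lambda\log\lambda\,d\mu\Big],\tag{1.1}$$
where $P_n(\ell\bullet f)$ is the empirical risk of $f$. Their oracle inequality involves the dimension of a subspace $L$, the distance from $L$ to the functions that carry most of the mass of an oracle $\lambda$, and an alignment coefficient $\gamma(\log\lambda)$. We ask whether quantities of this kind determine the error.

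We first consider least squares in Gaussian noise, with an arbitrary convex penalty and a target in the model. The error is the drop of the penalized criterion from the target to the solution. It is at least half the squared prediction error. For (1.1), with true density $\lambda_*$, it equals
$$\tfrac12\|f_{\hat\lambda_\varepsilon}-f_*\|^2+\varepsilon K(\lambda_*|\hat\lambda_\varepsilon),$$
where $K$ is the Kullback–Leibler divergence. Theorem 1 matches the expected error, up to one logarithm and a corresponding increase of the penalty, by a bound built from a nonrandom subspace and dual vector. Theorem 2 specializes this to a two-sided oracle inequality for (1.1) in terms of $\dim L$ and $\gamma(\log\lambda)$. Neither result involves covering numbers or the ambient dimension.

We then turn to unpenalized minimization over the convex hull. Theorem 4 shows that a small error forces every mixing measure that nearly represents $f_*$ to be approximately sparse, with one subspace serving all of them. For VC-type dictionaries this condition is also sufficient, up to a logarithm. In white noise it identifies, up to a logarithm, the targets at which the prediction risk is $O(n^{-\alpha})$, for each $\alpha\in(1/2,1]$. Theorem 5 carries the formula over to VC-type dictionaries with arbitrary random design. There the lower bound concerns the generalization gap under Gaussian noise, and the upper bound holds for all losses of quadratic type.

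Upper bounds based on a subspace and a dual vector can be found in [Kol09, KM10, ZZ12, KM14, DHL17, OvdG21], and in [MBKW20] for polyhedral cones. The risk of convex least squares has been described through localized Gaussian suprema [Cha14, Bel17] and through the statistical dimension [ALMT14]. These descriptions do not produce a subspace or a dual vector. The closest converses we know are more special. Compatibility conditions are necessary for the Lasso at large signals [Bel18]. Kolmogorov widths describe the local complexity of regular ellipsoids [WFW20] and, up to a logarithm, the global minimax risk over symmetric polytopes [Zha13].

Our proofs rest on a theorem about convex sets (Theorem 3). It uses the symmetrization of Milman and Pajor [MP00] and a variant of Bobkov's position of maximal Gaussian measure [Bob11]. Its last step follows the idea of Bizeul and Klartag [BK25] of finding a Gaussian minorant of a log-concave vector. Their comparison loses a logarithmic factor in the ambient dimension, which is infinite in our problem. A related notion of Gaussian codimension, with the centering used at the start of Section 5, appears in [Con26].

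## 2 Preliminaries

Throughout, $n\ge2$, and $C,c>0$ denote absolute constants whose values may change. We assume that $L_2(\Pi)$ is separable, that suprema are measurable and that the minimizers in question exist. The orthogonal projection onto $L$ is $P_L$.

**The Gaussian model.** Let $Z$ be the isonormal process on $L_2(\Pi)$ and let $\xi:=n^{-1/2}Z$. We identify $g\in L_2(\Pi)$ with the functional $\langle g,\cdot\rangle$ and write $P_L\xi$ for $\xi\circ P_L$. Let $\mathbb D$ be a convex set, $\lambda\mapsto f_\lambda\in L_2(\Pi)$ an affine map and $J:\mathbb D\to\mathbb R$ a convex penalty. We observe $f_*+\xi$, where $f_*=f_{\lambda_*}$ and $\lambda_*\in\mathbb D$. For $\varepsilon>0$, let $\hat\lambda_\varepsilon$ minimize
$$F_n(\lambda):=\tfrac12\|f_\lambda\|^2-\langle f_*,f_\lambda\rangle-\xi(f_\lambda)+\varepsilon J(\lambda).$$
If $\Pi$ is the empirical measure of $n$ design points, this is fixed design regression with standard normal noise and loss $(y-u)^2/2$.

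We assume that, for some finite rank projections $P_N$ increasing to the identity,
$$\eta_N:=\mathbb E\sup_{\lambda\in\mathbb D}|Z(f_\lambda-P_Nf_\lambda)|\to0.\tag{2.1}$$
This holds trivially in finite dimensions. For mixtures it amounts to sample continuity of $Z$ on $\mathcal H$, and it holds whenever the entropy integral of $\mathcal H$ converges [Dud14]. In particular, it holds under the complexity assumption of [KM10].

**A dual formula for the error.** Put $\Delta_\varepsilon:=F_n(\lambda_*)-F_n(\hat\lambda_\varepsilon)$ and $\mathcal R(\varepsilon):=\mathbb E\Delta_\varepsilon$. Define
$$\Phi_\varepsilon(y):=\sup_{\lambda\in\mathbb D}\big[y(f_\lambda-f_*)-\varepsilon(J(\lambda)-J(\lambda_*))\big].$$
This function is convex and nonnegative, and $\Phi_{\beta\varepsilon}(\beta y)=\beta\Phi_\varepsilon(y)$ for $\beta>0$.

**Proposition 1** *We have*
$$\Delta_\varepsilon=\min_{u\in L_2(\Pi)}\big[\tfrac12\|u\|^2+\Phi_\varepsilon(\xi-u)\big],\tag{2.2}$$
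*and the minimum is attained at $\hat u:=f_{\hat\lambda_\varepsilon}-f_*$. In particular, $\|\hat u\|^2\le2\Delta_\varepsilon$.*

**Proof:** Since $-\frac12\|\hat u\|^2\le\frac12\|u\|^2-\langle u,\hat u\rangle$, the expression in brackets is at least $\Delta_\varepsilon$ for every $u$. The first order condition for $\hat\lambda_\varepsilon$ says that $\hat\lambda_\varepsilon$ attains the supremum defining $\Phi_\varepsilon(\xi-\hat u)$. This gives equality at $\hat u$. ∎

**Entropy and alignment.** Let $\mathbb D$ consist of all densities of finite entropy and let $J(\lambda)=\int\lambda\log\lambda\,d\mu$. Denote by $\lambda^y$ the density proportional to $e^{y(h)}$. The Gibbs variational principle gives
$$\Phi_\varepsilon(y)=\varepsilon\log\int e^{y(h-f_*)/\varepsilon}\mu(dh)+\varepsilon J(\lambda_*)=\varepsilon K(\lambda_*|\lambda^{y/\varepsilon}),\tag{2.3}$$
with the supremum attained only at $\lambda^{y/\varepsilon}$. By Proposition 1 and its proof,
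$$\Delta_\varepsilon=\tfrac12\|f_{\hat\lambda_\varepsilon}-f_*\|^2+\varepsilon K(\lambda_*|\hat\lambda_\varepsilon).$$

The alignment coefficient $\gamma(w)$ of [KM10] is the supremum of $\int wu\,d\mu$ over $u$ with $\int u\,d\mu=0$ and $\|f_u\|\le1$. By the Riesz representation theorem,
$$\gamma(w)=\min\{\|g\|:\ w(h)=\langle g,h\rangle+\text{const}\quad\mu\text{-a.e.}\},\tag{2.4}$$
with $\min\emptyset=\infty$.

**Gaussian and log-concave measures.** Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. We use the following facts.

- **(G1)** For Lipschitz $\varphi$, $\operatorname{Var}\varphi(Z)\le\mathbb E|\nabla\varphi(Z)|^2$. If $\varphi$ is 1-Lipschitz, then $\mathbb P\{\varphi(Z)>\mathbb E\varphi(Z)+t\}\le e^{-t^2/2}$. Both extend to the isonormal process.
- **(G2)** For a seminorm $q$ and a matrix $M$, $\mathbb Eq(MZ)\le\|M\|_{\rm op}\,\mathbb Eq(Z)$.
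- **(G3)** (Maurey–Pisier [Pis86].) For a smooth Lipschitz map $u$ into a finite dimensional space with seminorm $q$,
$$\mathbb Eq\big(u(Z)-\mathbb Eu(Z)\big)\le\tfrac\pi2\,\mathbb Eq\Big(\sum_kZ'_k\,\partial_ku(Z)\Big).$$
- **(G4)** (Noncommutative Khintchine inequality [Buc01].) For symmetric matrices $M_k$ and $r\ge2$,
$$\mathbb E\Big\|\sum_kZ_kM_k\Big\|_{\rm op}\le C\sqrt r\,\Big(\operatorname{tr}\big(\textstyle\sum_kM_k^2\big)^{r/2}\Big)^{1/r}.$$
- **(G5)** (Caffarelli [Caf00].) If $X$ has density proportional to $e^{-p(x)-|x|^2/2}$ with $p$ convex, then $X$ has the law of $\Psi(Z)$, where $\Psi$ is the gradient of a convex function and is 1-Lipschitz. In particular, $\operatorname{Cov}X\preceq I$.
- **(G6)** (Borell [Bor74].) A real log-concave variable $W$ satisfies $\mathbb E|W|\ge c_0(\mathbb EW^2)^{1/2}$, with $c_0>0$ absolute.

## 3 Bounding the Error of Penalized Solutions

A *certificate at level $\varepsilon$* is a nonrandom triple $(L,g,t)$, where $L$ is a finite dimensional subspace, $g\in L_2(\Pi)$ and $t\ge0$, such that with probability at least $1/2$
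$$\xi\big(P_{L^\perp}(f_\lambda-f_*)\big)\le\langle g,f_\lambda-f_*\rangle+\varepsilon(J(\lambda)-J(\lambda_*))+t\quad\text{for all }\lambda\in\mathbb D.\tag{3.1}$$
Equivalently, $\Phi_\varepsilon(P_{L^\perp}\xi-g)\le t$. The *size* of the certificate is $\dim L/n+\|g\|^2+t$, and $\mathcal C(\varepsilon)$ is the infimum of the sizes.

Condition (3.1) involves no localization. For unpenalized mixtures it is linear in the mixing measure, so it only has to be checked on the elements of the dictionary.

**Theorem 1** *Assume (2.1). For all $\varepsilon>0$,*
$$\mathcal R(\varepsilon)\le C\Big(\mathcal C(\varepsilon)+\frac1n\Big).\tag{3.2}$$
*Conversely, for all $\beta\ge C\sqrt{\log(2+n\mathcal R(\varepsilon))}$,*
$$\mathcal C(\beta\varepsilon)\le C\beta^2\Big(\mathcal R(\varepsilon)+\frac1n\Big).\tag{3.3}$$
*A certificate of this size can be chosen to hold with probability at least $1-2e^{-c\beta^2}$.*

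For constrained least squares, where $J=0$, the level plays no role and
$$c\,\mathcal R-\frac1n\ \le\ \mathcal C\ \le\ C\log(2+n\mathcal R)\Big(\mathcal R+\frac1n\Big).\tag{3.4}$$
Thus $n\mathcal R$ is bounded if and only if $n\mathcal C$ is bounded.

For the entropy penalty, define
$$\rho_\varepsilon(\lambda;L):=\varepsilon\,\mathbb E\log\int e^{\xi(P_{L^\perp}h)/\varepsilon}\lambda(h)\,\mu(dh).$$
By Jensen's inequality,
$$0\le\rho_\varepsilon(\lambda;L)\le\varepsilon\log\int \exp\Big(\frac{\operatorname{dist}^2(h,L)}{2n\varepsilon^2}\Big)\lambda\,d\mu.$$
This term measures how closely $\lambda$ concentrates near $L$. It takes the place of the remainder terms involving covering numbers in [KM10]. Let
$$B(\varepsilon):=\inf_{\lambda,L}\Big[\varepsilon K(\lambda_*|\lambda)+\varepsilon^2\gamma^2(\log\lambda)+\frac{\dim L}n+\rho_\varepsilon(\lambda;L)\Big].$$

**Theorem 2** *Consider entropy penalization over all densities of finite entropy in the Gaussian model, and assume (2.1). Then*
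$$\mathcal R(\varepsilon)=\mathbb E\Big[\tfrac12\|f_{\hat\lambda_\varepsilon}-f_*\|^2+\varepsilon K(\lambda_*|\hat\lambda_\varepsilon)\Big]\le B(\varepsilon).$$
*If $\mathcal R(\varepsilon)\le1$, then with $\beta=C\sqrt{\log n}$,*
$$B(\beta\varepsilon)\le C\Big(\mathcal R(\varepsilon)+\frac1n\Big)\log n.$$

Both theorems follow from the next result, which is proved in Section 5.

**Theorem 3** *Let $A\subset\mathbb R^N$ be closed and convex, let $D\ge2$, and suppose that $\mathbb P\{\operatorname{dist}^2(Z,A)\le D\}\ge1/2$.*

*(i) There are a vector $b$ and a subspace $L$, with $|b|^2+\dim L\le CD$, such that $b+x\in A$ whenever $x\perp L$ and $|x|\le c$.*

*(ii) There are a vector $b$ and a subspace $L$, with $|b|^2\le CD$ and $\dim L\le CD\log D$, such that*
$$\mathbb P\{b+\beta^{-1}P_{L^\perp}Z\in A\}\ge1-e^{-c\beta^2}\qquad\text{for all }\beta\ge C\sqrt{\log D}.$$

**Proof of Theorem 1:** Take a certificate of size $a$ and put $u=P_L\xi+g$ in (2.2). The event $\|P_L\xi\|^2\le2\dim L/n$ has probability at least $1/2$ and is independent of (3.1). Hence $\Delta_\varepsilon\le2a$ with probability at least $1/4$. By (2.2), $\sqrt{2\Delta_\varepsilon}$ is a 1-Lipschitz function of $\xi$, so its variance is at most $1/n$. Chebyshev's inequality gives (3.2).

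For the converse, let $R:=\mathcal R(\varepsilon)+1/n$. Choose $N$ so that
$$2n^{-1/2}\eta_N+16\eta_N^2\le e^{-c\beta^2}/n,$$
where $c$ is the constant of Theorem 3(ii). Every difference $v=f_\lambda-f_*$, including $\hat u$, satisfies $\|v-P_Nv\|\le4\eta_N$. Therefore
$$\mathbb E\big[\tfrac12\|P_N\hat u\|^2+\Phi_\varepsilon(P_N\xi-P_N\hat u)\big]\le\mathcal R(\varepsilon)+2n^{-1/2}\eta_N+16\eta_N^2\le R.$$
By Markov's inequality, the closed convex set
$$A:=\{z\in\operatorname{Im}P_N:\ \Phi_\varepsilon(n^{-1/2}z)\le2R\}\tag{3.5}$$
satisfies the hypothesis of Theorem 3 with $D=4nR$.

Take $b$ and $L$ from part (ii), and put $g:=-\beta n^{-1/2}b$. By the scaling property of $\Phi$, with probability at least $1-e^{-c\beta^2}$,
$$\Phi_{\beta\varepsilon}(P_{L^\perp}P_N\xi-g)\le2\beta R.$$
Replacing $P_N\xi$ by $\xi$ increases the left side by at most $1/n$, except on an event of probability at most $e^{-c\beta^2}$. So $(L,g,3\beta R)$ is a certificate at level $\beta\varepsilon$. Its size is at most $C(\log D+\beta^2)R\le C\beta^2R$. ∎

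**Proof of Theorem 2:** For $\lambda=\lambda^{-g/\varepsilon}$, formula (2.3) gives
$$\mathbb E\Phi_\varepsilon(P_{L^\perp}\xi-g)=\varepsilon K(\lambda_*|\lambda)+\rho_\varepsilon(\lambda;L).$$
By (2.4), every density with $\gamma(\log\lambda)<\infty$ has this form, and the least possible $\|g\|$ is $\varepsilon\gamma(\log\lambda)$. Hence
$$B(\varepsilon)=\inf_{L,g}\Big[\frac{\dim L}n+\|g\|^2+\mathbb E\Phi_\varepsilon(P_{L^\perp}\xi-g)\Big].$$
Taking $u=P_L\xi+g$ in (2.2) shows that $\mathcal R(\varepsilon)\le B(\varepsilon)$.

For the converse, Theorem 1 provides a certificate $(L,g,t)$ at level $\beta\varepsilon$, of the required size, that fails with probability at most $1/n$. The variable $W:=\Phi_{\beta\varepsilon}(P_{L^\perp}\xi-g)$ is 2-Lipschitz in $\xi$, so $\operatorname{Var}W\le4/n$. By Cantelli's inequality,
$$(\mathbb EW-t)_+^2\le\operatorname{Var}W\cdot\frac{\mathbb P\{W>t\}}{\mathbb P\{W\le t\}}\le\frac8{n^2}.$$
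Thus $\mathbb EW\le t+3/n$, which completes the proof. ∎

**The logarithmic factor.** A cone over the $\ell_1$ ball shows that (3.4) is nearly sharp.

**Proposition 2** *There are constrained problems with $n\mathcal R$ arbitrarily large and*
$$\mathcal C\ge c\,\mathcal R\,\frac{\log(n\mathcal R)}{\log\log(n\mathcal R)}.$$

**Proof:** Let $N$ be large, $k=N/\log N$ and $f_*=0$. Take the constraint set $\{(v_0,v)\in\mathbb R^{1+N}:|v|_1\le\sqrt k\,v_0\}$. By scaling we may set the noise level to one. Then $\Phi$ vanishes on the polar cone $\{\sqrt k\,|y|_\infty\le-y_0\}$ and is infinite elsewhere. Take $y_0=-t\sqrt k$ and truncate the other coordinates of $Z$ at $t=\sqrt{2\log\log N}$. This gives
$$2\mathcal R\le1+kt^2+Ne^{-t^2/2}\le CN\,\frac{\log\log N}{\log N}.$$

Consider a certificate with $\dim L\le N/2$, and put $Q=P_{L^\perp}$. With probability at least $1/4$,
$$\max_{i\ge1}|(QZ)_i-g_i|\le(|g|+2)/\sqrt k.$$
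By Anderson's inequality, the same holds without the $g_i$.

Since $\sum_{i\ge1}|Qe_i|^2\ge N/2$, at least $N/3$ of the vectors $Qe_i$ have norm at least $1/2$. Since $\sum_j\langle Qe_i,Qe_j\rangle^2\le1$, each has inner product at least $1/8$ with at most 64 of them. So $N/192$ of these vectors are $1/2$-separated. Sudakov's inequality and (G1) give $|g|^2\ge ck\log N=cN$.

Hence $\mathcal C\ge cN$. Finally, (3.4) shows that $\log\mathcal R$ is of order $\log N$. ∎

## 4 Bounding the Error in Convex Hulls

Now let $\mathbb D$ be the set of all probability measures on $\mathcal H$ and let $J=0$. Write $\mathcal F$ for the set of mixtures, $\hat f$ for the least squares solution and $\mathcal R_n$ for its expected error. Let $r_n:=\mathbb E\|\hat f-f_*\|^2$. Define
$$\sigma_n(\Lambda;\Pi):=\inf_L\Big[\frac{\dim L}n+\frac1{\sqrt n}\int\operatorname{dist}(h,L)\,\Lambda(dh)\Big],$$
$$s_n(f;\Pi):=\sup_\Lambda\big[\sigma_n(\Lambda;\Pi)-\|f_\Lambda-f\|^2\big].$$
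We omit $\Pi$ when it is clear. The first quantity measures the approximate sparsity of $\Lambda$. The second is small when every measure that nearly represents $f$ is approximately sparse.

We say that $\mathcal H$ is of *VC type* if, for some $V\ge1$ and every probability measure $Q$, its covering numbers satisfy
$$N(\mathcal H;L_2(Q);u)\le(e/u)^V,\qquad0<u\le1.\tag{4.1}$$

**Theorem 4** *In the Gaussian model, assume (2.1) and $f_*\in\mathcal F$. Let $R:=\mathcal R_n+1/n$.*

*(i) There is a subspace $L$ with $\dim L\le CnR$ such that, for all $\Lambda$,*
$$\frac1{\sqrt n}\int\operatorname{dist}(h,L)\,\Lambda(dh)\le CR+\|f_\Lambda-f_*\|^2.$$
*In particular, $s_n(f_*)\le CR$.*

*(ii) Under (4.1), $\mathcal R_n\le CV(s_n(f_*)+1/n)\log n$.*

*(iii) For fixed $\Pi$ and $f_*$,*
$$\tfrac12r_n\le\mathcal R_n\le\tfrac12\sum_{k\ge0}2^kr_{4^kn}.$$

*Consequently, for $\alpha\in(1/2,1]$, the bound $r_n=O(n^{-\alpha})$ implies $s_n(f_*)=O(n^{-\alpha})$. Under (4.1), the bound $s_n(f_*)=O(n^{-\alpha})$ implies $r_n=O(n^{-\alpha}\log n)$.*

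Part (i) applies both to the true mixing measure and to the estimated one. With $\mathcal H':=\{h:\operatorname{dist}(h,L)\le\rho\}$, each gives expected mass at most $C\sqrt n\,R/\rho$ to $\mathcal H\setminus\mathcal H'$. Concentration on such a set is the sparsity hypothesis of [KM10], and here it is a conclusion.

If $r_n=O(1/n)$, the second moment operator of any measure representing $f_*$ is a limit of operators of bounded rank. The parametric rate therefore forces every such measure to be carried by a finite dimensional subspace.

**Proof:** (i) Apply Theorem 3(i) to the set (3.5), with $\Phi(y)=\sup_h y(h-f_*)$. We obtain $b$ and $L_0$ with $\|b\|^2+\dim L_0\le CnR$ and
$$\langle b,h-f_*\rangle+c\|(P_N-P_{L_0})(h-f_*)\|\le2\sqrt n\,R,\qquad h\in\mathcal H.$$
Let $L$ be spanned by $L_0$ and $f_*$. Since $\eta_N\le n^{-1/2}\le\sqrt n\,R$,
$$n^{-1/2}\operatorname{dist}(h,L)\le CR-c^{-1}n^{-1/2}\langle b,h-f_*\rangle.$$
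Integrate against $\Lambda$ and bound the last term by $C\|b\|^2/n+\|f_\Lambda-f_*\|^2$.

(ii) Let $\mathcal H_0\subset\mathcal H$ be a $1/n$-net with at most $(2en)^V$ elements, and let $E$ be spanned by $\mathcal H_0$ and $f_*$. For an operator $0\preceq T\preceq I$ on $E$, a vector $g\in E$ and a probability measure $\Lambda$ on $\mathcal H_0$, put
$$\Theta(T,g,\Lambda):=\frac{\operatorname{tr}(I-T)}n+\frac{\|g\|^2}4+\int\Big[\frac{\|Th\|}{\sqrt n}-\langle g,h-f_*\rangle\Big]\Lambda(dh).$$
Taking $T$ to be a projection and $g=2(f_\Lambda-f_*)$ shows that $\inf_{T,g}\Theta\le s_n(f_*)$. The function $\Theta$ is convex in $(T,g)$ and affine in $\Lambda$. By the minimax theorem, one pair $(T,g)$ satisfies $\Theta\le a:=s_n(f_*)+1/n$ for all $\Lambda$.

Using point masses, and then a measure with $\|f_\Lambda-f_*\|\le1/n$, we get
$$\frac{\|Th\|}{\sqrt n}\le a+\langle g,h-f_*\rangle\quad(h\in\mathcal H_0),\qquad\frac{\operatorname{tr}(I-T)}n+\|g\|^2\le Ca.$$
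Let $\zeta:=\max_{h\in\mathcal H_0}|Z(Th)|/\|Th\|$, with $0/0=0$. Then $\mathbb E\zeta^2\le CV\log n$. In (2.2), take $u=(I-T)P_E\xi+\zeta g$. We have $\mathbb E\|u\|^2\le CaV\log n$, and for $h\in\mathcal H_0$,
$$(\xi-u)(h-f_*)=\xi(Th)-\xi(Tf_*)-\zeta\langle g,h-f_*\rangle\le\zeta a-\xi(Tf_*).$$
The last term has mean zero. Passing from $\mathcal H_0$ to $\mathcal H$ adds at most
$$\|u\|/n+\sup_{\|h-h'\|\le1/n}|\xi(h-h')|.$$
By Dudley's bound, the expectation of this is at most $CaV\log n$. This proves (ii).

(iii) The left inequality follows from Proposition 1. The right one is a dyadic form of an identity in [PZ26]. Let
$$\psi_n:=\sqrt n\,\mathcal R_n=\mathbb E\sup_{v\in\mathcal F-f_*}\big[Z(v)-\tfrac12\sqrt n\|v\|^2\big].$$
Using the maximizer for $n$ in the problem for $4n$ gives $\psi_n-\psi_{4n}\le\frac12\sqrt n\,r_n$. Also $\psi_n\le2\eta_N+\operatorname{rank}P_N/(2\sqrt n)$ for every $N$, so $\psi_n\to0$. Sum over $n,4n,16n,\dots$ to conclude. ∎

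**Random design.** Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with distribution $P$ and design distribution $\Pi$. Let $\hat f$ minimize $P_n(\ell\bullet f)$ over $\mathcal F$. As in [KM10], a convex loss is of *quadratic type* if $\ell(y,0)$ and $\ell'_u(y,0)$ are bounded, and $\ell''_u(y,u)$ is bounded above and away from zero for $|u|\le1$. Put $\kappa:=V\log^3n$.

**Theorem 5** *Assume (4.1), and let $\Pi$ be arbitrary.*

*(i) Suppose that $f_*\in\mathcal F$, that $Y-f_*(X)$ is standard normal and independent of $X$, and that $\ell(y,u)=(y-u)^2/2$. Then*
$$c\,s_n(f_*)-\frac{C\kappa}n\ \le\ \mathbb E\,(P-P_n)(\ell\bullet\hat f)\ \le\ CV\Big(s_n(f_*)+\frac\kappa n\Big)\log n.$$

*(ii) Suppose that $\ell$ is of quadratic type and that $\bar f$ minimizes $P(\ell\bullet f)$ over $\mathcal F$. Then, for every $t>0$, with probability at least $1-e^{-t}$,*
$$P(\ell\bullet\hat f)-P(\ell\bullet\bar f)\le C_\ell\Big[V\Big(s_n(\bar f)+\frac\kappa n\Big)\log n+\frac tn\Big],$$
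*where $C_\ell$ depends only on the loss.*

Together with Theorem 4, this transfers a white noise rate $n^{-\alpha}$, $\alpha\in(1/2,1]$, at a single target to random design, up to logarithms. No bound on the sup-norms of functions in $L$ is needed, in contrast with the factor $U(L)$ in [KM10].

**Proof:** Let $\mathcal G$ be the class of mixtures of $\mathcal H$ with respect to signed measures of total variation at most one. The main point is that $\sigma_n$ and $s_n$ are stable under a change of design.

**Lemma 6** *Let $Q,Q'$ be probability measures on $S$ and let $k\ge1$. Suppose that $\|v\|^2_{Q'}\le2(\|v\|_Q^2+k/n)$ for all $v\in\mathcal G$, and likewise with $Q$ and $Q'$ exchanged. Then, for all $f\in\mathcal F$,*
$$s_n(f;Q')\le C\big(s_n(f;Q)+k/n\big).$$

**Proof:** Fix $\Lambda$ and a finite dimensional subspace $L\subset L_2(Q)$. Define
$$d:=\Big\lceil k+\dim L+\sqrt n\int\operatorname{dist}_Q(h,L)\,d\Lambda\Big\rceil,\qquad\omega(h):=\operatorname{dist}_Q(h,L)+\frac d{\sqrt n},$$
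and let $d\nu:=d\Lambda/\omega$. Then $\nu(\mathcal H)\le\sqrt n/d$ and $\int\omega\,d\Lambda\le2d/\sqrt n$.

Consider the Hilbert–Schmidt operator $u\mapsto\int u(h)h\,\nu(dh)$ from $L_2(\nu)$ to $L_2(Q)$. Let $u_j$ be its $d$ leading orthonormal right singular vectors, or all of them if there are fewer. Define functions on $S$ by
$$\phi_j:=\int u_j(h)h\,\nu(dh),\qquad\tilde h:=\sum_ju_j(h)\phi_j.$$
By optimality of the truncated singular value decomposition,
$$\int\|h-\tilde h\|_Q^2\,d\nu\le\int\operatorname{dist}_Q^2(h,L)\,d\nu\le d/\sqrt n.$$

The function $\tilde h$ is a signed mixture of total variation at most $m(h):=\big(\nu(\mathcal H)\sum_ju_j(h)^2\big)^{1/2}$. Moreover,
$$\int(1+m)^2\,d\nu\le2\nu(\mathcal H)(1+d)\le4\sqrt n.$$
Apply the hypothesis to $(h-\tilde h)/(1+m(h))\in\mathcal G$ and integrate:
$$\int\|h-\tilde h\|_{Q'}^2\,d\nu\le\frac{2(d+4k)}{\sqrt n}\le\frac{10d}{\sqrt n}.$$
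The Cauchy–Schwarz inequality gives $\int\|h-\tilde h\|_{Q'}\,d\Lambda\le5d/\sqrt n$. All the $\tilde h$ lie in the span of the $\phi_j$, so $\sigma_n(\Lambda;Q')\le6d/n$. Optimizing over $L$ yields
$$\sigma_n(\Lambda;Q')\le12\big(\sigma_n(\Lambda;Q)+k/n\big).$$

Next, write $f=f_{\Lambda_0}$. For $0<\tau\le1$ we have $\sigma_n(\tau\Lambda+(1-\tau)\Lambda_0;Q)\ge\tau\sigma_n(\Lambda;Q)$, and hence
$$\sigma_n(\Lambda;Q)\le\tau^{-1}s_n(f;Q)+\tau\|f_\Lambda-f\|_Q^2.$$
Finally, $\|f_\Lambda-f\|_Q^2\le2\|f_\Lambda-f\|_{Q'}^2+8k/n$. Combining the last three inequalities with $\tau=1/24$ proves the lemma. ∎

We check the hypothesis of the lemma for $\Pi$ and the empirical design $\Pi_n$, by a standard argument (compare [RST17]). By (4.1), the Rademacher complexity of $\mathcal G$ is at most $C\sqrt{V/n}$ on every sample. By [SST10, Lemma 2.2], the empirical Rademacher complexity of $\{v^2:v\in\mathcal G,\ \Pi_nv^2\le r\}$ is then at most $C\sqrt{r\kappa/n}$.

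Take $r=C'\kappa/n$ with $C'$ large, and let
$$W:=\sup\{|\Pi_nv^2-\Pi v^2|:\ v\in\mathcal G,\ \Pi v^2\le r\}.$$
Symmetrization gives $\mathbb EW\le C\sqrt{(r+\mathbb EW)\kappa/n}$, so $\mathbb EW\le r/8$. By Talagrand's inequality [Bou02], the event $\Omega:=\{W\le r/2\}$ has probability at least $1-1/n$. On $\Omega$, rescaling gives $|\Pi_nv^2-\Pi v^2|\le\frac12\max(\Pi v^2,r)$ for all $v\in\mathcal G$. Thus Lemma 6 applies on $\Omega$, in both directions, with $k=C'\kappa$.

For (i), let $\Delta:=P_n(\ell\bullet f_*)-P_n(\ell\bullet\hat f)$. Then
$$\mathbb E\,(P-P_n)(\ell\bullet\hat f)=\tfrac12\mathbb E\|\hat f-f_*\|^2+\mathbb E\Delta.$$
Conditionally on the design, we are in the Gaussian model for $\Pi_n$. On $\Omega$, Theorem 4 and Lemma 6 bound the conditional mean of $\Delta$ from both sides as required. On the same event, $\|\hat f-f_*\|^2\le4\Delta+C\kappa/n$. Off $\Omega$, both terms are nonnegative and have bounded conditional means. This proves (i).

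For (ii), put $\Gamma:=V(s_n(\bar f)+\kappa/n)\log n$. Let $\xi(v):=n^{-1}\sum_i\xi_iv(X_i)$, with independent standard normal $\xi_i$. The same argument gives
$$\mathbb E\sup_{v\in\mathcal F-\bar f}\big[\xi(v)-\|v\|^2\big]\le C\Gamma.$$
By convexity of $\mathcal F$, for all $\delta\ge\sqrt\Gamma$,
$$\mathbb E\sup\{\xi(v):\ v\in\mathcal F-\bar f,\ \|v\|\le\delta\}\le C\delta\sqrt\Gamma.$$
This bound passes to Rademacher multipliers and, by contraction, to the functions $\ell\bullet f-\ell\bullet\bar f$. These functions are bounded, their variances are at most $C_\ell\|f-\bar f\|^2$, and their means are at least $c_\ell\|f-\bar f\|^2$. By [BBM05, Theorem 3.3], with probability at least $1-e^{-t}$, all $f\in\mathcal F$ satisfy
$$P(\ell\bullet f-\ell\bullet\bar f)\le2P_n(\ell\bullet f-\ell\bullet\bar f)+C_\ell(\Gamma+t/n).$$
Take $f=\hat f$. ∎

**Dictionaries of sets.** Suppose that $\mathcal H$ consists of indicators and that the target is $h_0\in\mathcal H$. Then $|f_\Lambda-h_0|=\int|h-h_0|\,d\Lambda$. Taking $L=\operatorname{span}(h_0)$ gives
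$$\sigma_n(\Lambda)\le n^{-1}+n^{-1/2}\|f_\Lambda-h_0\|^{1/2}.$$
Hence $s_n(h_0)\le Cn^{-2/3}$ for every such dictionary and every design.

**Stumps and trees.** Let $\Pi$ be uniform on $[0,1]$ and let $h_0=I_{[0,1/2]}$. For the stumps $I_{[0,t]}$, put $g(x):=(|x-\frac12|+\frac1n)^{-1/2}$. Then $\|h-h_0\|\le n^{-1/2}+\langle g,|h-h_0|\rangle$ and $\|g\|^2\le C\log n$. It follows that $s_n(h_0)\le C(\log n)/n$.

For decision trees of depth two, split $(1/2,1]$ into $m$ equal intervals $I_i$, and let $\Lambda$ be uniform on the trees $h_0+I_{I_i}$. The perturbations are orthogonal, so $\sigma_n(\Lambda)\ge c\min(m/n,(mn)^{-1/2})$, while $\|f_\Lambda-h_0\|^2\le m^{-2}$. Taking $m=\lceil Cn^{1/3}\rceil$ shows that the same target now has $s_n(h_0)$ of order $n^{-2/3}$.

## 5 Constructing Certificates

This section proves Theorem 3. We first place a log-concave vector near $A$ and use its covariance to find an ellipsoid inside $A$. We then pass to a symmetric set, contract it in a small number of directions, and compare with a Gaussian vector.

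A *gauge* is a finite, nonnegative, sublinear function $p$ on $\mathbb R^N$. Let $X_p$ have density proportional to $e^{-p(x)-|x|^2/2}$, and define
$$F(p):=-\log\mathbb Ee^{-p(Z)},\qquad\delta(p):=\mathbb E\inf_y\big[p(y)+\tfrac12|Z-y|^2\big].$$
Write $\operatorname{KL}(X)$ for the relative entropy of $X$ with respect to $Z$. A direct computation and integration by parts give
$$\operatorname{KL}(X_p)+\mathbb Ep(X_p)=F(p),\qquad\operatorname{tr}(I-\operatorname{Cov}X_p)=\mathbb Ep(X_p)+|\mathbb EX_p|^2.\tag{5.1}$$

**Lemma 7** *For every gauge $p$, there is a coupling of $X_p$ and $Z$ such that*
$$\mathbb Ep(X_p)+\tfrac12\mathbb E|X_p-Z|^2\le4\delta(p).$$

**Proof:** The gauge $p$ is the support function of a compact convex set $\mathcal K$ containing 0. For $\eta>0$, let
$$p_\eta(x):=\max_{v\in\mathcal K}\big[\langle x,v\rangle-\eta|v|^2/2\big].$$
Its gradient is Lipschitz and takes values in $\mathcal K$. Also $p_\eta(x)\le\langle x,\nabla p_\eta(x)\rangle$, and $p_\eta\to p$ uniformly as $\eta\to0$.

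Let $(X_t)_{t\in\mathbb R}$ be the stationary Langevin diffusion
$$dX_t=-(X_t+G_t)\,dt+\sqrt2\,dB_t,\qquad G_t:=\nabla p_\eta(X_t).$$
Its marginal density is proportional to $e^{-p_\eta(x)-|x|^2/2}$. Put
$$U_t:=\int_{-\infty}^te^{s-t}G_s\,ds\in\mathcal K,\qquad Z_t:=X_t+U_t.$$
Then $dU_t=(G_t-U_t)\,dt$ and $dZ_t=-Z_t\,dt+\sqrt2\,dB_t$. The process $Z_t$ is stationary, so it is standard Gaussian at each time.

The drifts of the stationary processes $|U_t|^2$ and $\langle Z_t,U_t\rangle$ have mean zero. Omitting $t$, this reads
$$\mathbb E\langle U,G\rangle=\mathbb E|U|^2,\qquad\mathbb E\langle Z,G\rangle=2\,\mathbb E\langle Z,U\rangle.$$
Therefore
$$\mathbb Ep_\eta(X)+\tfrac12\mathbb E|U|^2\le\mathbb E\langle X,G\rangle+\tfrac12\mathbb E|U|^2=4\,\mathbb E\big[\langle Z,U/2\rangle-\tfrac12|U/2|^2\big].$$
For $v\in\mathcal K$ and any $y$, we have $\langle Z,v\rangle-\frac12|v|^2\le p(y)+\frac12|Z-y|^2$. Since $U/2\in\mathcal K$, the right side is at most $4\delta(p)$. Let $\eta\to0$ and take a weak limit of the couplings. ∎

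**Lemma 8** *Let $q$ be a seminorm on $\mathbb R^N$ with $F(q)\le m$, where $m\ge2$. There is an invertible matrix $T$ with $\|T\|_{\rm op}\le1$ and $\operatorname{tr}(I-TT^\top)\le8m$ such that*
$$q(Tx)\le Cm|x|\ \text{ for all }x,\qquad\mathbb Eq(TZ)\le Cm\sqrt{\log m}.$$

**Proof:** Minimize $F(q\circ T)-\frac14\log|\det T|$ over invertible $T$ with $\|T\|_{\rm op}\le1$. Both terms are continuous and nonnegative, and the second tends to infinity near singular matrices. So a minimizer exists. Comparison with $T=I$ shows that both terms are at most $m$. In particular,
$$\operatorname{tr}(I-TT^\top)\le-\log\det(TT^\top)\le8m.$$

Let $q_1:=q\circ T$ and $X:=X_{q_1}$, which is centered by symmetry. For a unit vector $a$ and $s\ge0$, the matrix $Te^{-saa^\top}$ is admissible, and
$$\mathbb E\exp\big(-q_1(e^{-saa^\top}Z)\big)=\mathbb E\exp\Big(-q_1(Z)+s-\tfrac12(e^{2s}-1)\langle a,Z\rangle^2\Big).$$
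The derivative of the objective at $s=0$ is thus $\mathbb E\langle a,X\rangle^2-\frac34$, and it must be nonnegative. With (5.1), we obtain
$$\operatorname{Cov}X\succeq\tfrac34I,\qquad\operatorname{tr}(I-\operatorname{Cov}X)=\mathbb Eq_1(X)\le m.\tag{5.2}$$
If $|\langle v,\cdot\rangle|\le q_1$, then (G6) gives $c|v|\le\mathbb E|\langle v,X\rangle|\le m$. This proves the first bound.

For the second, write $X=\Psi(Z)$ as in (G5) and put $M:=I-\nabla\Psi$. Almost everywhere, $M$ is symmetric and $0\preceq M\preceq I$. By (G1),
$$\operatorname{Cov}X\preceq\mathbb E(I-M(Z))^2\preceq I-\mathbb EM(Z).$$
Hence (5.2) gives $\mathbb EM(Z)\preceq\frac14I$ and $\mathbb E\operatorname{tr}M(Z)\le m$.

For $0<t\le1/2$, define
$$\Psi_t(x):=\mathbb E\Psi(\sqrt t\,x+\sqrt{1-t}\,Z'),\qquad M_t(x):=\mathbb EM(\sqrt t\,x+\sqrt{1-t}\,Z').$$
The map $u(x):=x-\Psi_t(x)/\sqrt t$ has Jacobian $M_t$, and $\mathbb Eu(Z)=0$. By Jensen's inequality, $\mathbb Eq_1(\Psi_t(Z))\le m$. Applying (G3) to $u$, and then (G2) conditionally on $Z$, we get
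$$\mathbb Eq_1(Z)\le\frac m{\sqrt t}+\frac\pi2\,\mathbb E\|M_t(Z)\|_{\rm op}\cdot\mathbb Eq_1(Z).\tag{5.3}$$

It remains to bound $\mathbb E\|M_t(Z)\|_{\rm op}$. Differentiating the Gaussian kernel gives
$$\partial_kM_t(x)=\sqrt{\tfrac t{1-t}}\ \mathbb E\big[Z_k'\,M(\sqrt t\,x+\sqrt{1-t}\,Z')\big].$$
Bessel's inequality for the orthonormal variables $Z'_k$, together with $M^2\preceq M$, yields
$$\sum_k(\partial_kM_t)^2\preceq2t\,M_t.$$
Apply (G3) to $M_t$ with the operator norm, and then (G4). Since $\operatorname{tr}M_t^{r/2}\le\operatorname{tr}M_t$,
$$\mathbb E\|M_t(Z)-\mathbb EM(Z)\|_{\rm op}\le C\sqrt{rt}\;\mathbb E\big(\operatorname{tr}M_t(Z)\big)^{1/r}\le C\sqrt{rt}\;m^{1/r}.$$
Choose $r=2+\log m$ and $t=c/r$, so that the right side is at most $1/4$. Then $\mathbb E\|M_t(Z)\|_{\rm op}\le1/2$. Since $\pi/4<1$, inequality (5.3) gives $\mathbb Eq_1(Z)\le Cm\sqrt{\log m}$. ∎

**Proof of Theorem 3:** By (G1), $\mathbb E\operatorname{dist}^2(Z,A)\le CD$. The mean of the projection of $Z$ onto $A$ belongs to $A$ and has squared norm at most $CD$. After translating by this point, we may assume that $0\in A$, still with $\mathbb E\operatorname{dist}^2(Z,A)\le CD$.

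We may also replace $A$ by its closed $\eta$-neighborhood. Indeed, the constants below do not depend on $\eta$, so the pairs $(b,P_L)$ converge along a subsequence as $\eta\to0$. Both conclusions pass to the limit, by closedness of $A$ and Fatou's lemma. Thus we may assume that $A=\{p\le1\}$ for a gauge $p$ with $\delta(Dp)\le CD$.

*Step 1: an ellipsoid inside $A$.* Let $X:=X_{Dp}$, with mean $b_0$ and covariance $\Sigma\preceq I$. By Lemma 7 and (5.1), under a suitable coupling,
$$\mathbb Ep(X)\le C,\qquad\mathbb E|X-Z|^2+|b_0|^2+\operatorname{tr}(I-\Sigma)\le CD.\tag{5.4}$$
If $\langle v,\cdot\rangle\le p$, then (G6) gives
$$\langle v,b_0\rangle+c_0|\Sigma^{1/2}v|\le\mathbb E\langle v,X\rangle+\mathbb E|\langle v,X\rangle|=2\,\mathbb E\langle v,X\rangle_+\le2\,\mathbb Ep(X).$$
Put $C_1:=1+2\mathbb Ep(X)\le C$. Taking the supremum over $v$ shows that
$$A_1:=\{x:\ p(b_0+\Sigma^{1/2}x)\le C_1\}$$
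contains the ball of radius $c_0$ about the origin.

Let $L$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues below $1/4$. By (5.4), $\dim L\le CD$. If $x\perp L$ and $|x|\le c_0/2$, then $(b_0+x)/C_1\in A$. This proves (i).

*Step 2: the Gaussian measure in the new coordinates.* Let $p_1$ be the gauge of $A_1$, which is $c_0^{-1}$-Lipschitz, and put $\tilde X:=\Sigma^{-1/2}(X-b_0)$. With $w=1+p(X)$,
$$p\big(b_0+\Sigma^{1/2}\tilde X/w\big)\le(1-1/w)\,p(b_0)+p(X)/w\le C_1.$$
Hence $p_1(\tilde X)\le1+p(X)$. Also
$$\mathbb E|\tilde X-(X-b_0)|^2=\operatorname{tr}(I-\Sigma^{1/2})^2\le CD,$$
so $\mathbb E|\tilde X-Z|^2\le CD$. It follows that
$$\delta(Dp_1)\le CD,\qquad\mathbb Ep_1(Z)\le C\sqrt D.$$
For $0<s\le D$, Lemma 7 gives
$$s\,\frac d{ds}F(sp_1)=\mathbb E\,sp_1(X_{sp_1})\le4\delta(Dp_1)\le CD.$$
By Jensen's inequality, $F(\sqrt D\,p_1)\le CD$. Integrating from $\sqrt D$ to $D$ yields $F(Dp_1)\le C\theta$, where $\theta:=D\log D\ge1$.

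Let $X_1:=X_{Dp_1}$ and $b_1:=\mathbb EX_1$. By Lemma 7 and (5.1),
$$\mathbb Ep_1(X_1)\le C,\qquad|b_1|^2\le CD,\qquad\operatorname{KL}(X_1)\le C\theta.\tag{5.5}$$

*Step 3: symmetrization.* Define
$$G(y):=-\log\mathbb E\exp\big(-\theta p_1(y+Z/\sqrt2)-\theta p_1(y-Z/\sqrt2)\big).$$
This function is convex by Prékopa's theorem. Let $X_1'$ be an independent copy of $X_1$, and put $Y:=(X_1+X_1')/2$ and $W:=(X_1-X_1')/\sqrt2$. Apply the Gibbs variational principle to the conditional law of $W$ given $Y$:
$$G(Y)\le\theta\,\mathbb E\big[p_1(X_1)+p_1(X_1')\,\big|\,Y\big]+\operatorname{KL}(W\,|\,Y).$$
The pair $(\sqrt2\,Y,W)$ is an orthogonal image of $(X_1,X_1')$. By the chain rule, the last term therefore has expectation at most $2\operatorname{KL}(X_1)$. Jensen's inequality and (5.5) give
$$G(b_1)\le\mathbb EG(Y)\le(C_2-1)\theta$$
for an absolute constant $C_2>1$. Consequently, the symmetric convex set
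$$A_2:=\{z:\ p_1(b_1+z/\sqrt2)+p_1(b_1-z/\sqrt2)\le C_2\}$$
satisfies
$$\mathbb P\{Z\in A_2\}\ge e^{-(C_2-1)\theta}-e^{-C_2\theta}\ge e^{-C_2\theta}.$$
Its gauge $p_2$ is a seminorm with $F(\theta p_2)\le(C_2+1)\theta$.

*Step 4: the subspace.* Apply Lemma 8 to $\theta p_2$. We obtain an invertible contraction $T$ with
$$\operatorname{tr}(I-TT^\top)\le C\theta,\qquad p_2(Tx)\le C|x|,\qquad\mathbb Ep_2(TZ)\le C\sqrt{\log D}.$$
Let $Q:=\Sigma^{1/2}T$. Then $QQ^\top\preceq I$ and
$$\operatorname{tr}(I-QQ^\top)=\operatorname{tr}(I-\Sigma)+\operatorname{tr}\big(\Sigma(I-TT^\top)\big)\le C\theta.$$
Let $L$ be spanned by the eigenvectors of $QQ^\top$ with eigenvalues below $1/4$. Then $\dim L\le CD\log D$ and $\|Q^{-1}P_{L^\perp}\|_{\rm op}\le2$.

The variable
$$p_2(\Sigma^{-1/2}P_{L^\perp}Z)=p_2(TQ^{-1}P_{L^\perp}Z)$$
is a $C$-Lipschitz function of $Z$. By (G2), its mean is at most $C\sqrt{\log D}$. By (G1), for $\beta'\ge C\sqrt{\log D}$ it is at most $\beta'$ with probability at least $1-e^{-c\beta'^2}$.

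On this event, $z:=\Sigma^{-1/2}P_{L^\perp}Z/\beta'$ lies in $A_2$, so $(b_1+z/\sqrt2)/C_2\in A_1$. By the definition of $A_1$,
$$\frac{b_0+\Sigma^{1/2}b_1/C_2}{C_1}+\frac{P_{L^\perp}Z}{\sqrt2\,C_1C_2\,\beta'}\in A.$$
The first term is nonrandom, does not depend on $\beta'$, and has squared norm at most $CD$. Taking $\beta=\sqrt2\,C_1C_2\beta'$ proves (ii). ∎
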